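# How many samples does an attacked discriminator need? Estimation and testing limits for bounded densities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adversarial robustness; Unsupervised domain adaptation; Minimax lower bound; Two-sample testing; Metric entropy

## Abstract

Shi and Liu introduced the adversarial discrepancy (AD) for robust domain adaptation. They train with an approximated AD, in which the whole discriminator is attacked, and their estimation bounds grow with the size of the network. We study how far this dependence can be removed, for binary classification with the 0-1 loss and bounded densities on $[0,1]^d$, with $d\ge4$ fixed. For unrestricted classifiers the empirical AD is vacuous, but the empirical approximated AD converges. For every attack norm we determine its worst-case rate up to constants, in terms of the smallest caps of the norm's unit ball. No estimator improves on this rate by more than a logarithmic factor. We then consider the easier task of testing whether two domains are aligned, at a fixed small attack radius. For every norm, no test can detect all discrepancies of size $cn^{-2/(d+1)}$ from $n$ samples. Hence, under $\ell_r$ attacks with $2\le r<\infty$, testing is as hard as learning the domains in this discrepancy, and the empirical estimator is optimal up to a constant. Under $\ell_1$ and $\ell_\infty$ attacks the tasks separate: the empirical rate is $n^{-1/d}$, while the optimal testing rate is $n^{-2/(d+2)}$.

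## 1. Introduction

A classifier is often deployed on a distribution other than the one it was trained on. Unsupervised domain adaptation (UDA) bounds the resulting error by a discrepancy between the two domains [3,16]. Such a bound is useful only if the discrepancy can be measured from unlabeled data.

Shi and Liu [19] extend this approach to adversarially robust UDA (ARUDA). They define AD and bound its estimation error by a Rademacher complexity. For networks, their bound grows with the widths and the weight norms. Their algorithm minimizes a variant, the *approximated AD*, in which a single discriminator is evaluated at an attacked input.

Two questions arise. Which guarantees survive when the discriminator is arbitrarily large? And could a better statistic than the empirical discrepancy do much better, at least if we only ask whether the domains are aligned?

For total variation and Wasserstein distances, testing equality is typically much easier than learning the distributions [9,12]. For an attacked discriminator, the answer depends on the attack. Table 1 gives the rates.

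**Table 1.** Worst-case rates for the approximated AD with unrestricted binary classifiers and bounded densities on $[0,1]^d$. The dimension $d\ge4$ and the radius $\varepsilon\le1/10$ are fixed.

| Attack | Error of the empirical distribution | Best estimator of the discrepancy | Smallest detectable discrepancy |
|---|---|---|---|
| $\ell_r$, $2\le r<\infty$ | $n^{-2/(d+1)}$ | $n^{-2/(d+1)}$ | $n^{-2/(d+1)}$ |
| $\ell_r$, $1<r<2$ | $n^{-r/(d-1+r)}$ | the same, up to $\log n$ | between $n^{-2/(d+1)}$ and $n^{-2/(d+2)}$ |
| $\ell_1$, $\ell_\infty$ | $n^{-1/d}$ | the same, up to $\log n$ | $n^{-2/(d+2)}$ |

**Contributions.** In the setting of Table 1, our results are as follows.

- For every attack norm, we find the exact order of the empirical error, jointly in $n$ and $\varepsilon$. The main tool is an entropy bound, free of logarithmic factors, for arbitrary unions of balls of an arbitrary norm.
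- We deduce an ARUDA bound that holds for all hypothesis classes at once. We also show that no estimator of the discrepancy gains more than a factor $\log n$.
- We construct random domains that hide a discrepancy of order $n^{-2/(d+1)}$ from every test, under any attack norm. For polytope attacks they hide a discrepancy of order $n^{-2/(d+2)}$.
- We give a test that detects discrepancies of order $n^{-2/(d+2)}$ under every norm. Both testing exponents are therefore attained.

## 2. Related work

**Robust Domain Adaptation.** The closest works are [19] and Deng et al. [8]. The latter define a discrepancy in which both hypotheses are attacked, and prove a transfer bound for it. Both papers control estimation by adversarial Rademacher complexity, a tool also studied in [22,23]. Their lower bounds, where present, concern that complexity and do not apply to arbitrary estimators or tests.

**Nonparametric Adversarial Learning.** Jog [13] bounds the surface area of unions of $\ell_2$ and $\ell_\infty$ balls, and applies this to estimating the optimal robust risk. Recent work gives central limit theorems for adversarial training [14] and minimax classification rates under assumptions on the decision boundary [24]. Our object is a distance between unlabeled domains, and we assume no smoothness.

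**Entropy of Classes of Sets.** Dudley [10] and Bronshtein [4] studied the entropy of smooth and convex sets, and Cockreham [7] treats generalized convexity. The empirical rate for convex sets is $n^{-2/(d+1)}$ [15], so our Euclidean exponent is a familiar one. To our knowledge, the formula for general norms and the testing rates are new. We use the Kneser–Stachó volume inequality [20] and the classical comparison between caps and Macbeath regions [2], and include short proofs of both.

**Estimation and Testing.** Our estimation lower bound uses moment matching as in Cai and Low [5]; see [17] for an analogous result on Wasserstein distances. The testing lower bounds use Ingster's second-moment method [12]. The idea of hiding a signal along a random object whose independent copies rarely overlap appears, for paths, in [1]. One of our integrals is the ridgelet admissibility integral of Candès [6]. Our test adapts the multiscale histograms of [9].

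## 3. Preliminaries

### 3.1. Unsupervised domain adaptation

Fix $d\ge4$ and $\rho\ge2$. Let $\mathcal X=[0,1]^d$, and let $\mathcal P$ be the set of distributions on $\mathcal X$ with density at most $\rho$. The source $P$ and target $Q$ belong to $\mathcal P$ and have Borel labeling functions $f_P,f_Q:\mathcal X\to\{0,1\}$. We observe $n$ independent points from each, with empirical distributions $\widehat P$ and $\widehat Q$.

We write $|A|$ for the volume of a set, and use outer expectation where needed. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $d$ and $\rho$. In statements about a *fixed attack* they may also depend on the attack.

### 3.2. Adversarial error and discrepancy

An attack is given by a radius $0<\varepsilon\le1/10$ and a norm $\|\cdot\|$ with closed unit ball $K$. We normalize so that $\|x\|_\infty\le\|x\|\le\|x\|_1$. This holds for every $\ell_r$ norm, and for any norm in suitable coordinates. Put $N(x)=\mathcal X\cap(x+\varepsilon K)$ and $A^R=A+RK$.

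The adversarial error of a Borel classifier $h$ is
$$\epsilon^{adv}_P(h,f)=P\{x:\ h(a)\ne f(x)\text{ for some }a\in N(x)\}.$$
For a class $H$, the AD of [19, Definition 4.2] is $\sup_{h,h'\in H}|\epsilon_P^{adv}(h,h')-\epsilon_Q^{adv}(h,h')|$. The approximated AD [19, Eq. (14)] evaluates both classifiers at $a$. For the 0-1 loss it equals
$$disc^{apx}_H(P,Q)=\sup_{h,h'\in H}\big|P(\{h\ne h'\}^\varepsilon)-Q(\{h\ne h'\}^\varepsilon)\big|.$$
When $H$ contains all Borel classifiers, this becomes
$$D(P,Q)=\sup_{A\subset\mathcal X\text{ Borel}}|P(A^\varepsilon)-Q(A^\varepsilon)|.$$

### 3.3. Caps of the attack ball

**Definition 3.1.** For a linear functional $\xi$ of dual norm one and $0<t\le1$, let $\operatorname{cap}(\xi,t)=\{x\in K:\xi(x)\ge1-t\}$. Define
$$v(t)=\frac{2}{|K|}\min_\xi|\operatorname{cap}(\xi,t)|,\qquad \tau(u)=v^{-1}(1/u)\quad(u\ge1).$$

The function $v$ is continuous and strictly increasing, with $v(0+)=0$ and $v(1)=1$. Thus $\tau(u)$ is the greatest depth of a cap of volume $|K|/(2u)$. Equivalently, it measures the distance from $K$ to its floating body.

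## 4. Theoretical analysis for unrestricted discriminators

We begin by explaining why we work with the approximated AD.

**Example 4.1.** Let $H$ contain all Borel classifiers. Take $h\equiv0$, and let $h'$ be the indicator of the source sample. Then $\epsilon^{adv}_P(h,h')=0$ and $\epsilon^{adv}_{\widehat P}(h,h')=1$. So the exact AD between $P$ and $\widehat P$ is $1$ for every $n$. The complexity term in [19, Proposition 4.3] therefore cannot be replaced by a vanishing term independent of $H$.

### 4.1. The empirical discrepancy

The example relies on $h'$ not being attacked. When both classifiers are attacked, only unions of balls occur. A *bracket* is a pair of sets $G^-\subset G^+$. It contains the sets lying between them, and its size is $|G^+\setminus G^-|$. The next result is proved in Appendix B.2.

**Theorem 4.2 (Entropy Bound).** *For $0<t\le1/20$, the sets $A^\varepsilon$ with $A\subset\mathcal X$ are covered by at most $\exp(C\varepsilon^{-d}t/v(t))$ brackets of size at most $Ct$.*

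This determines the empirical rate. The proof is in Appendix B.3.

**Theorem 4.3 (Exact Empirical Rate).** *If $n\varepsilon^d\ge1$, then*
$$\sup_{P\in\mathcal P}\mathbb E\,D(P,\widehat P)\asymp\tau(n\varepsilon^d).$$
*Moreover, $\mathbb E\,D(\widehat P,\widehat Q)\asymp\tau(n\varepsilon^d)$ when $P=Q$ is uniform.*

We obtain a counterpart of [19, Corollary 4.7] with no Rademacher terms. The transfer inequality behind it is essentially that of [8]. The proof is in Appendix B.4.

**Corollary 4.4.** *Let $n\varepsilon^d\ge1$ and $0<\alpha<1$. With probability at least $1-\alpha$, for all classes $H$ of Borel classifiers and all $h\in H$,*
$$\epsilon_Q^{adv}(h,f_Q)\le\epsilon_{\widehat P}^{adv}(h,f_P)+\lambda_H+disc_H^{apx}(\widehat P,\widehat Q)+C\tau(n\varepsilon^d)+C\sqrt{\frac{\log(4/\alpha)}n},$$
*where $\lambda_H=\inf_{h^*\in H}\{\epsilon_P^{adv}(h^*,f_P)+\epsilon_Q^{adv}(h^*,f_Q)\}$.*

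In particular, $H$ may depend on the data, as it does when the feature generator is learned.

### 4.2. Lower bounds for all estimators and tests

Let
$$\mathcal E_n=\inf_{\widehat D}\sup_{P,Q\in\mathcal P}\mathbb E\,|\widehat D-D(P,Q)|,$$
where $\widehat D$ ranges over all functions of the two samples. The following is proved in Appendix B.5.

**Theorem 4.5 (Estimation).** *If $n\varepsilon^d\ge1$ and $n\ge n_0(d)$, then*
$$c\,\frac{\tau(n\varepsilon^d)}{\log n}\le\mathcal E_n\le C\,\tau(n\varepsilon^d).$$

Say that a test *detects* $\gamma$ if, for all $P,Q\in\mathcal P$, it accepts with probability at least $2/3$ when $P=Q$, and rejects with probability at least $2/3$ when $D(P,Q)\ge\gamma$. Let $\gamma_n$ be the infimum of the detectable values. Thresholding an estimator and applying Markov's inequality gives
$$\gamma_n\le6\,\mathcal E_n.\tag{1}$$

**Theorem 4.6 (Testing).** *Fix an attack, and let $n$ be sufficiently large.*

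*(a) For every norm, $c\,n^{-2/(d+1)}\le\gamma_n\le C\,n^{-2/(d+2)}$.*

*(b) If $K$ is a polytope, then $\gamma_n\asymp n^{-2/(d+2)}$.*

*The lower bounds hold even if $Q$ is known to be uniform.*

The lower bounds are proved in Appendix B.6. The upper bound is Proposition 5.1.

**Remark 4.7.** These lower bounds also apply to networks. Let $H$ consist of thresholded one-hidden-layer ReLU networks with biases and arbitrary width and weights. Uniform approximation of $\operatorname{dist}(\cdot,A)$ gives a decision region between $A$ and $A^\eta$ for every $\eta>0$. By Lemma B.1, $disc_H^{apx}=D$ on $\mathcal P\times\mathcal P$. The lower bounds do not exclude faster rates for a class of bounded capacity.

## 5. Algorithm

The boundary layer of $A^\varepsilon$ at resolution $2^{-l}$ has volume $O(2^{-l})$. A large discrepancy therefore forces a large $L_2$ difference between histograms at some resolution. The following test exploits this and computes no adversarial examples.

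**Algorithm 1** (Testing alignment).

1. Set $L=\lceil\frac{2}{d+2}\log_2n\rceil$. Split each sample into two parts of size $\lfloor n/2\rfloor$.
2. For $1\le l\le L$ and $i=1,2$, compute the source and target histogram densities from part $i$, on dyadic cubes of side $2^{-l}$. Call their difference $g_l^{(i)}$.
3. Compute $T_l=\int g_l^{(1)}g_l^{(2)}$ and $\widehat S=\sum_{l=1}^L2^{-l/2}\sqrt{\max(T_l,0)}$.
4. Reject if $\widehat S>C_02^{-L}$.

**Proposition 5.1.** *For a fixed attack, $n\ge2$ and a suitable constant $C_0$, Algorithm 1 detects $Cn^{-2/(d+2)}$.*

The proof is in Appendix B.7.

## 6. Rates for concrete attacks

For the $\ell_r$ norm, put $s=\min(r,2)$ if $r<\infty$, and $s=1$ if $r=\infty$. The following is proved in Appendix B.8.

**Proposition 6.1.** *For the $\ell_r$ norm, $\tau(u)\asymp u^{-s/(d-1+s)}$, with constants depending on $d$ and $r$.*

Combining this with (1) and Theorems 4.3, 4.5 and 4.6 gives Table 1. In particular:

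**Corollary 6.2.** *For a fixed $\ell_r$ attack with $2\le r<\infty$ and all sufficiently large $n$,*
$$\gamma_n\asymp\mathcal E_n\asymp\sup_{P\in\mathcal P}\mathbb E\,D(P,\widehat P)\asymp n^{-2/(d+1)}.$$

**Remark 6.3.** Under these attacks, testing gains nothing over the empirical discrepancy, not even a logarithm. Under an $\ell_\infty$ attack, detecting a discrepancy $\gamma$ takes order $\gamma^{-(d+2)/2}$ samples. Estimating it to accuracy $\gamma$ takes order $\gamma^{-d}$, up to logarithmic factors.

## 7. Conclusion

For binary classification and bounded densities in dimension $d\ge4$, the capacity term for the approximated AD can be replaced by $\tau(n\varepsilon^d)$, and by nothing of smaller order. Whether testing alignment is easier depends on the attack. All these rates deteriorate with the dimension, and our lower bounds show that this is unavoidable without further restrictions. We leave open the exact testing rate for $1<r<2$, the logarithmic gap in Theorem 4.5 for general norms, and the dimensions $d\le3$.

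## Appendix A. Standard tools

**(A1)** Let $\Gamma\subset\mathbb R^d$ be a convex body with centroid $g$. Then $|\Gamma-\Gamma|\le4^d|\Gamma|$ (Rogers–Shephard), and $g-(x-g)/d\in\Gamma$ for all $x\in\Gamma$ (Minkowski–Radon). Some centered ellipsoid $E$ satisfies $\Gamma-\Gamma\subset E\subset\sqrt d\,(\Gamma-\Gamma)$ (John). See [18].

**(A2)** Let $\mathcal G$ be a finite class of functions with $|g|\le1$ and $Pg^2\le\sigma^2$, and put $h=\log(1+\#\mathcal G)$. Then $\mathbb E\max_{\mathcal G}|(\widehat P-P)g|\le C(\sigma\sqrt{h/n}+h/n)$ [21, Lemma 19.33].

**(A3)** Increasing events of independent Bernoulli variables are positively correlated [11]. Hence the probability that a Poisson process meets each of finitely many sets is at least the product of the individual probabilities.

**(A4)** For every even $L\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $L$ and $\int|u|\,d\nu_1-\int|u|\,d\nu_0\ge c/L$ [5].

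## Appendix B. Proofs

### B.1. Geometric lemmas

**Lemma B.1.** *For bounded Borel $A$, $R>0$ and $\lambda\ge1$, we have $|A^{\lambda R}|\le\lambda^d|A^R|$.*

**Proof.** First let $A$ be finite. Assign each point of $\mathbb R^d$ to its nearest point of $A$, breaking ties by a fixed order. By the triangle inequality, each cell is star-shaped about its center. Shrinking by $1/\lambda$ about the center maps the cell's part of $A^{\lambda R}$ into its part of $A^R$. Now sum over the cells.

In general, take a finite $\eta$-net $F\subset A$. Then $|A^{\lambda R}|\le|F^{\lambda R+\eta}|\le(\lambda+\eta/R)^d|A^R|$. Let $\eta\to0$. □

**Lemma B.2.** *For $\theta,t\in(0,1]$, we have $\theta^dv(t)\le v(\theta t)\le C\theta^{(d+1)/2}v(t)$.*

**Proof.** Shrinking $\operatorname{cap}(\xi,t)$ by $\theta$ about a point $p\in K$ with $\xi(p)=1$ maps it into $\operatorname{cap}(\xi,\theta t)$. This gives the first inequality.

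For the second, we may assume $\theta<1/(24d)$. Let $\Gamma=\operatorname{cap}(\xi,t)$ have minimal volume, and take $p$ as above. Let $E$ be the ellipsoid of (A1), with norm $|\cdot|_E$. Then $|E|\le C|\Gamma|$ and $|\xi(y)|\le\sqrt d\,t\,|y|_E$.

Let $q$ maximize $\xi(x)+\frac t4|x-p|_E^2$ over $\Gamma$, so that $\xi(q)\ge1-t/4$. Put $\zeta=\xi+\frac t2\langle q-p,\cdot\rangle_E$. Expanding the square gives
$$\zeta(x-q)\le-\tfrac t4|x-q|_E^2\qquad(x\in\Gamma).$$
Since $\Gamma$ is a neighborhood of $q$ in $K$, the number $h=\zeta(q)>0$ is the dual norm of $\zeta$. Also $(1-t/4)q\in\Gamma$, so $tq/4\in E$. It follows that $h\le3$ and $\max_E\zeta\ge ht/4$.

Let $\Gamma'=\operatorname{cap}(\zeta/h,\theta t)$. Every $x\in\Gamma'\cap\Gamma$ satisfies $|x-q|_E^2\le12\theta$, and hence
$$\xi(x)\ge1-t/4-t\sqrt{12d\theta}>1-t.$$
So no segment in $\Gamma'$ starting at $q$ can leave $\Gamma$, and $\Gamma'\subset\Gamma$. In the norm $|\cdot|_E$, the set $\Gamma'-q$ therefore lies in a ball of radius $\sqrt{12\theta}$ and in a slab of width $4\theta$. Thus $|\Gamma'|\le C\theta^{(d+1)/2}|E|$. □

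**Lemma B.3.** *Let $\Delta,\delta>0$, $\Delta+\delta\le1$ and $\|x-z\|\le2\Delta$. The balls of radius $\Delta+\delta$ about $x$ and $z$ intersect in volume at least $c\Delta^dv(\delta)$.*

**Proof.** The intersection is a translate of $(\Delta+\delta)(K'\cap-K')$, where $K'=K-u$ and $\|u\|\le\Delta/(\Delta+\delta)\le1-\delta$.

Let $g$ be the centroid of the polar body of $K'$, and let $y\in K'$ satisfy $g(y)\ge0$. For every $\zeta$ in the polar body, (A1) gives $\zeta(-y/d)\le1-(1+1/d)g(y)\le1$. Hence $y/d\in K'\cap-K'$.

The set of such $y$ is a translate of $\{x\in K:g(x)\ge g(u)\}$, which contains a cap of depth $\delta$. □

**Lemma B.4.** *For $0<t\le1$ there are at least $c\varepsilon^{-d}t/v(t)$ disjoint sets $U_i\subset\mathcal X$, each of volume $\varepsilon^dv(t)|K|/2$, such that all probability measures $P,Q$ satisfy*
$$D(P,Q)\ge\tfrac12\sum_i|P(U_i)-Q(U_i)|.$$

**Proof.** Let $\xi$ attain $v(t)$, let $p\in K$ have $\xi(p)=1$, and put $U=\{x\in K:\xi(x)>1-t\}$ and $K_0=K\cap\ker\xi$. Choose a maximal set $Y\subset K_0$ for which the translates $y+U$ are disjoint. Then $K_0\subset Y+(U-U)$, and so
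$$K_0+[0,t)p\subset Y+2(U-U).$$
The left side has volume at least $2^{-d}t|K|$, because $K\subset2K_0+[-1,1]p$. By (A1), $\#Y\ge ct/v(t)$.

Let $A_0=\{a\in3K:\xi(a)\le-t\}$. The set $A_0^1$ misses every $y+U$. It contains every other point $x$ of $y+K$, since then $x-p\in A_0$. Thus, for $S\subset Y$, the set $(A_0\cup S)^1$ is the disjoint union of $A_0^1$ and the sets $y+U$ with $y\in S$.

Everything lies in $4K$. Scale by $\varepsilon$ and place $\lfloor1/(10\varepsilon)\rfloor^d$ disjoint copies in $\mathcal X$. Let the $U_i$ be the copies of the sets $y+U$. Select first those with $P(U_i)>Q(U_i)$, and then the others. The values of $P-Q$ on the two resulting sets $A^\varepsilon$ differ by $\sum_i|P(U_i)-Q(U_i)|$. □

### B.2. Proof of Theorem 4.2

Rescale so that the attack radius is $1$. Put $V=\varepsilon^{-d}$, and consider nonempty compact subsets of $[0,1/\varepsilon]^d$. Lemma B.1 gives
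$$|A^{R_2}\setminus A^{R_1}|\le CV(R_2-R_1)\qquad(1/4\le R_1\le R_2\le2).\tag{B.1}$$
Let $d_R(A,B)$ be the least $t\ge0$ with $A^R\subset B^{R+t}$ and $B^R\subset A^{R+t}$. This pseudometric is nonincreasing in $R$. The next lemma halves the resolution at the cost of a small increase in the radius.

**Lemma B.5.** *Let $R\ge1/4\ge\Delta>0$, $t>0$ and $R'=R+5t+3\Delta\le1$. A family of $d_R$-diameter at most $2t$ splits into at most $\exp(CV\Delta^{-d}t/v(t))$ families of $d_{R'}$-diameter at most $t$.*

**Proof.** Put $\delta=t/8$ and $\mathbb B(x)=x+(\Delta+\delta)K$. By Lemmas B.2 and B.3, two such balls with centers at distance $2\Delta$ intersect in volume at least $\beta=c\Delta^dv(t)$.

**(I) Few lenses represent a set.** Let $A$ be in the family. Put $f=\operatorname{dist}(\cdot,A)$ and $F=\{R'-2t\le f\le R'\}$. For $x\in F$ we have $f(x)\ge4\Delta$. On a segment from $x$ to a nearest point of $A$, let $z(x)$ and $b(x)$ be the points at distances $2\Delta$ and $4\Delta$ from $x$. Define two lenses,
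$$\Lambda(x)=\mathbb B(x)\cap\mathbb B(z(x)),\qquad\Lambda'(x)=\mathbb B(z(x))\cap\mathbb B(b(x)).$$
Since $f$ is 1-Lipschitz, it is within $\delta$ of $f(x)-\Delta$ on $\Lambda(x)$, and within $\delta$ of $f(x)-3\Delta$ on $\Lambda'(x)$.

Choose a maximal disjoint collection $\Lambda(x_1),\dots,\Lambda(x_k)$. These lenses lie in a shell of thickness at most $4t$, so $k\le CVt/\beta$ by (B.1).

On each $\Lambda'(x)$ we have $R+2t<f\le R+5t+\delta$. Fix one member $A_0$ of the family. By the diameter assumption, the lenses $\Lambda'(x)$ of *all* members lie in
$$\Sigma=A_0^{R+8t}\setminus A_0^R,\qquad|\Sigma|\le CVt.$$

**(II) A random code.** Let $Z$ be a Poisson process on $\Sigma$ with intensity $1/\beta$. The *code* of $A$ is $Z\cap A^{R+5t+\delta}$. Call $A$ *caught* if $Z$ meets each of $\Lambda'(x_1),\dots,\Lambda'(x_k)$. By (A3), this has probability at least $(1-1/e)^k\ge e^{-CVt/\beta}$.

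Suppose $A$ is caught and a member $B$ has the same code. We claim that $A^{R'}\subset B^{R'+t/2}$. Points of $A^{R'-2t}$ lie in $B^{R'}$ by the diameter assumption. For $x\in F$, maximality gives a $j$ such that $\Lambda(x)$ meets $\Lambda(x_j)$, so $\|x-z(x_j)\|\le2(\Delta+\delta)$. Take $w\in Z\cap\Lambda'(x_j)$. Then $\|x-w\|\le3(\Delta+\delta)$, and $w$ belongs to the common code. Hence $x\in B^{R'+4\delta}$, as claimed.

**(III) Counting.** Take $T$ members with pairwise $d_{R'}$-distance greater than $t/2$. Those that are caught have distinct codes, so
$$Te^{-CVt/\beta}\le\mathbb E\,2^{\#Z}=e^{|\Sigma|/\beta}.$$
Thus $\log T\le CVt/\beta$. Take a maximal such collection, and assign each member of the family to a nearest element of it. □

**Proof of Theorem 4.2.** Let $t_j=2^jt$, and let $J$ be the largest index with $t_J\le1/20$. Record which cubes of a grid of small constant mesh a set meets. This splits all sets into $e^{CV}$ families of $d_{1/4}$-diameter at most $t_J$.

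Apply Lemma B.5 for $j=J-1,\dots,0$, with resolution $t_j$ and $\Delta_j=1/(24(j+1)^2)$. The radius increases by at most $\sum_{j<J}(5t_j+3\Delta_j)\le1/2$. The final families have $d_{3/4}$-diameter at most $t$. By Lemma B.2, the logarithm of their number is at most
$$CV+CV\sum_{j<J}(j+1)^{2d}\frac{t_j}{v(t_j)}\le CV\frac t{v(t)}\sum_{j\ge0}(j+1)^{2d}2^{-j(d-1)/2}\le CV\frac t{v(t)}.$$
If the closure of $A$ lies in a family with representative $B$, then $B^{1-2t}\subset A^1\subset B^{1+t}$. By (B.1), this bracket has size at most $Ct$ after scaling back. The empty set needs one more bracket. □

### B.3. Proof of Theorem 4.3

Put $t=\tau(n\varepsilon^d)$, so that $\varepsilon^{-d}=nv(t)$.

**Upper bound.** We may assume $t\le1/20$. With $t_j$ and $J$ as above, let $\mathcal G_j$ be the set of endpoints of the brackets at resolution $t_j$, and let $\mathcal G_{J+1}=\{\emptyset\}$. Then
$$D(P,\widehat P)\le Ct+\max_{G\in\mathcal G_0}|(\widehat P-P)(G)|.$$
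Each $G\in\mathcal G_j$ is within probability $Ct_j$ of some $A^\varepsilon$. So it has a parent $G'\in\mathcal G_{j+1}$ with $P(G\triangle G')\le Ct_j$. By Theorem 4.2 and Lemma B.2,
$$\frac{\log(1+\#\mathcal G_j)}n\le Ct_j\frac{v(t)}{v(t_j)}\le Ct\,2^{-j(d-1)/2}.$$
Apply (A2) to the functions $1_G-1_{G'}$ and sum over $j$. Since $d\ge4$,
$$\mathbb E\,D(P,\widehat P)\le Ct+Ct\sum_{j\ge0}\big(2^{-j(d-3)/4}+2^{-j(d-1)/2}\big)\le Ct.$$
The same proof works if every set is intersected with one fixed Borel set.

**Lower bound.** Let $P$ be uniform. Lemma B.4 gives at least $cnt$ sets of volume $\mu=|K|/(2n)$. Each contains no sample point with probability $(1-\mu)^n\ge c$. Therefore $\mathbb E\sum_i|\widehat P(U_i)-\mu|\ge ct$, and Lemma B.4 gives the claim.

When $Q=P$, Jensen's inequality gives the same bound with $\widehat Q(U_i)$ in place of $\mu$. The matching upper bound on $\mathbb E\,D(\widehat P,\widehat Q)$ is the triangle inequality. □

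### B.4. Proof of Corollary 4.4

Let $h^*\in H$ and $A=\{h\ne h^*\}$. Outside $A^\varepsilon$, the two classifiers have the same adversarial loss. On $A^\varepsilon\cap\mathcal X$, at least one of them makes an adversarial error. Hence
$$\epsilon_Q^{adv}(h,f_Q)\le\epsilon_Q^{adv}(h^*,f_Q)+Q(A^\varepsilon),\qquad P(A^\varepsilon)\le\epsilon_P^{adv}(h,f_P)+\epsilon_P^{adv}(h^*,f_P).$$
Moreover,
$$Q(A^\varepsilon)-P(A^\varepsilon)\le disc_H^{apx}(\widehat P,\widehat Q)+D(P,\widehat P)+D(Q,\widehat Q).$$
Finally, $\epsilon_P^{adv}(h,f_P)=\sum_{y=0,1}P(\{f_P=y\}\cap\{h\ne y\}^\varepsilon)$.

It thus suffices to control four suprema, none of which depends on $H$. Each has mean at most $C\tau(n\varepsilon^d)$ by Appendix B.3, and changes by at most $1/n$ when one sample point changes. McDiarmid's inequality and a union bound finish the proof. □

### B.5. Proof of Theorem 4.5

The estimator $D(\widehat P,\widehat Q)$ attains the upper bound, by Theorem 4.3 and the triangle inequality.

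For the lower bound, take $t$, $\mu$ and the sets $U_i$ from Appendix B.3. Lemma B.2 gives $t\ge cn^{-2/(d+1)}$. Group the sets into $k$ pairs, where $cnt\le k\le Cn$. Let $Q$ be uniform. For $u\in[-1,1]^k$, let $P_u$ have densities $1+u_i$ and $1-u_i$ on the two sets of pair $i$, and density $1$ elsewhere. Since $D$ is at most the total variation distance, Lemma B.4 gives
$$D(P_u,Q)=\mu\sum_i|u_i|.$$

Take $L=2\lceil\log n\rceil$ in (A4), and draw $u$ from $\nu_0^{\otimes k}$ or from $\nu_1^{\otimes k}$. The two means of $D(P_u,Q)$ differ by at least $c\mu k/L\ge ct/\log n$. The standard deviations are at most $\mu\sqrt k=o(\mu k/L)$.

The likelihood of the sample is a product of polynomials in the $u_i$. The degree of the $i$th factor is the number of sample points in pair $i$. The two mixture densities therefore agree unless some pair contains more than $L$ points. This has probability at most $k|K|^L/L!=o(1)$.

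The two mixtures are thus at total variation distance $o(1)$. An estimator whose error is a sufficiently small multiple of $t/\log n$ would distinguish them, which is impossible. □

### B.6. Proof of the lower bounds in Theorem 4.6

**Main idea.** We perturb the uniform density in a thin layer around a random surface. An attacked discriminator can follow the surface. A test cannot find it, because perturbations around two independent surfaces are almost orthogonal.

Let $s=2$ for part (a) and $s=1$ for part (b). Put $m=d-1$, write points as $(y,z)\in\mathbb R^m\times\mathbb R$, and let $W=[0,1]^m\times[-1,1]$. Call a smooth $\phi:\mathbb R^m\to\mathbb R$ *admissible* if its partial derivatives of orders $0,\dots,s$ are bounded by $1$.

**Lemma B.6.** *There is a diffeomorphism $\Phi$ of $\mathbb R^d$ with constant absolute Jacobian $\kappa\le1$ and $\Phi(W)\subset\mathcal X$, with the following property. For every admissible $\phi$, some Borel $A\subset\mathcal X$ satisfies*
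$$W\cap\Phi^{-1}(A^\varepsilon)=W\cap\{z<\phi(y)\}.$$

**Proof.** Let $x_0$ be the center of $\mathcal X$, and write $O=\Phi(\{z<\phi(y)\})$.

For $s=2$, put $\Phi(y,z)=x_0+c\,(y,z+m\|y\|_2^2)$. The function $m\|y\|_2^2+\phi(y)$ is convex. So $O$ is the complement of a closed convex set, and hence a union of open half-spaces.

For $s=1$, let $p$ be a vertex of $K$. Choose an invertible linear map $T$ with $T^{-1}(K-p)\subset\{z\le-\|y\|_1\}$, and put $\Phi=x_0+cT$. Then $x+\varepsilon(K-p)\subset O$ for every $x\in O$.

In both cases, every point of $O$ lies in a translate of $\varepsilon K$ contained in $O$. Choose $c$ so that $\Phi(W)\subset[1/4,3/4]^d$, and take $A=\{a\in\mathcal X:a+\varepsilon K\subset O\}$. □

**(I) The random surface.** Let $M=4^d$, and let $J\ge1$ be chosen later. For $0\le j<J$ put
$$b_j=2^{-(J-j)-1}\quad(s=2),\qquad b_j=2^{-j-2}\quad(s=1).$$
In both cases $\sum_jb_j\le1/2$.

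Build a tree of cubes with root $[0,1]^m$. A cube of generation $j<J$ has side $w_j$ and a concentric *core* of side $(1-b_j)w_j$. Its children are the $M^m$ equal subcubes of its core. Then $\frac12M^{-j}\le w_j\le M^{-j}$. The leaves, in generation $J$, have side $w=w_J$ and total volume at least $2^{-m}$. Write $y_I$ for the center of a cube $I$.

For each $I$ of generation $j<J$, choose a smooth cutoff $\beta_I$ supported in the interior of $I$ and equal to $1$ on its core. Its derivatives of order $i\le2$ can be taken to be at most $C(b_jw_j)^{-i}$. Draw independent uniform vectors $(u_I,u_I')\in[-1,1]\times[-1,1]^m$, and set
$$\phi(y)=\sum_{j<J}a_j\sum_{I\text{ of generation }j}\beta_I(y)\Big(u_I+u_I'\cdot\frac{y-y_I}{w_j}\Big),\qquad a_j=\eta\,b_j^{s+1}w_j^s.$$
Here $\eta\in(0,1)$ is a small constant. The derivatives of $\phi$ up to order $s$ are at most $C\eta\sum_jb_j\le C\eta$. On each leaf, $\phi$ is affine and depends only on the vectors of that leaf's ancestors.

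**(II) The random domain.** Put $t=\eta w^s$. Fix a nonzero smooth $\chi$ supported in $(-\frac12,\frac12)^m$ with $0\le\chi\le1$. For each leaf $I$, let $\chi_I(y)=\chi((y-y_I)/w)$.

Fix $\psi$ supported in $[-1,1]$, with $|\psi|\le1$, equal to a constant $c_0>0$ on $[0,1]$, and with vanishing moments of orders $0,\dots,m$. It suffices to use a suitable polynomial on $[-1,0)$. With independent random signs $\sigma_I$, define
$$G(y,z)=\sum_{\text{leaves }I}\sigma_I\,\chi_I(y)\,\psi\Big(\frac{z-\phi(y)}t\Big).$$
For small $\eta$, the function $G$ is supported in $W$, with $|G|\le1$ and $\int G=0$. Let $Q$ be uniform, and let $P_G\in\mathcal P$ have density $1+G\circ\Phi^{-1}$.

For small $\eta$, the functions $\phi_\pm=\phi+t\sum_{\sigma_I=\pm1}\chi_I$ are admissible. They satisfy
$$\int_{z<\phi_+}G-\int_{z<\phi_-}G=c_0t\sum_I\int\chi_I^2\ge ct.$$
By Lemma B.6, every realization therefore has
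$$D(P_G,Q)\ge cw^s.\tag{B.2}$$

**(III) Reduction to an overlap.** Let $(\phi',\sigma',G')$ be an independent copy. Put $\Psi(\alpha)=\int\psi(z)\psi(z+\alpha)\,dz$ and
$$F(\alpha,\zeta)=\int\chi(y)^2\,\Psi(\alpha+\zeta\cdot y)\,dy\qquad(\alpha\in\mathbb R,\ \zeta\in\mathbb R^m).$$
For a leaf $I$, let $\alpha_I=(\phi-\phi')(y_I)/t$, $\zeta_I=w\nabla(\phi-\phi')(y_I)/t$ and $F_I=F(\alpha_I,\zeta_I)$. Both surfaces are affine on each leaf, so
$$\textstyle\int GG'=tw^m\sum_I\sigma_I\sigma_I'F_I.$$

Set $\nu=0$ if $s=2$, and $\nu=m-1$ if $s=1$. Define
$$Y=w^\nu\sum_IF_I^2,\qquad\theta=n^2w^{2s+2m-\nu}.$$
Let $\mathcal L$ be the likelihood ratio of the mixture $\mathbb E\,P_G^{\otimes n}$ to $Q^{\otimes n}$. Using $1+x\le e^x$, averaging over the signs, and using $\cosh x\le e^{x^2/2}$, we get
$$\mathbb E_Q\mathcal L^2=\mathbb E\Big(1+\kappa\int GG'\Big)^n\le\mathbb E\,e^{\theta Y}.\tag{B.3}$$

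**(IV) The conditional overlap in a subtree.** We have $|F|\le2$, and $\int F(\alpha,\zeta)^2d\alpha\le\|\Psi\|_2^2$ for every $\zeta$. Plancherel's theorem in $\alpha$ also gives
$$\iint F^2\,d\alpha\,d\zeta=C\iint|\widehat\Psi(\omega)|^2\,|\widehat{\chi^2}(\omega\zeta)|^2\,d\zeta\,d\omega=C'\int\frac{|\widehat\Psi(\omega)|^2}{|\omega|^m}\,d\omega<\infty.\tag{B.4}$$
The last integral converges because $\widehat\Psi=|\widehat\psi|^2$ vanishes to order at least $2m$ at the origin.

Let $\mathcal F_j$ be generated by the random vectors of both copies in generations less than $j$. For a cube $I$ of generation $j$, put
$$X_I=w^\nu\sum_{\text{leaves }I'\subset I}\mathbb E[F_{I'}^2\mid\mathcal F_j].$$
We claim that there are deterministic bounds
$$X_I\le B_j,\qquad\sum_{j=0}^JB_j\le C.\tag{B.5}$$
For $j=J$, take $B_J=4$. For $j<J$, fix one of the at most $(w_j/w)^m$ leaves $I'\subset I$, and condition on all vectors except $(u_I,u_I')$.

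If $s=2$, the map $(u_I,u_I')\mapsto(\alpha_{I'},\zeta_{I'})$ is affine and triangular. Its image has density at most $(t/a_j)^d(w_j/w)^m$. Since $t/a_j=b_j^{-3}(w/w_j)^2$, (B.4) yields
$$X_I\le C\Big(\frac{w_j}w\Big)^{2m}\Big(\frac t{a_j}\Big)^d=Cb_j^{-3d}\Big(\frac w{w_j}\Big)^2\le C2^{-d(J-j)}.$$

If $s=1$, condition also on $u_I'$. Then $\zeta_{I'}$ is fixed, and $\alpha_{I'}$ has density at most $t/a_j=b_j^{-2}w/w_j$. So
$$X_I\le Cw^{m-1}\Big(\frac{w_j}w\Big)^m\frac t{a_j}=Cb_j^{-2}w_j^{m-1}\le C2^{-j}.$$
This proves (B.5).

**(V) The exponential moment.** Let $Z_j$ be the sum of the $X_I$ over generation $j$. Then $Z_J=Y$ and $Z_0\le B_0$.

Group the terms of $Z_{j+1}$ by their parent $I$. Given $\mathcal F_j$, each group depends only on the vectors at $I$. The groups are therefore independent, lie in $[0,M^mB_{j+1}]$, and have means $X_I$. Since $e^x\le1+x+x^2$ on $[0,1]$,
$$\mathbb E[e^{\lambda Z_{j+1}}\mid\mathcal F_j]\le\exp\big(\lambda(1+\lambda M^mB_{j+1})Z_j\big)\qquad\text{whenever }0\le\lambda M^mB_{j+1}\le1.$$
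Iterate from $j=J-1$ down to $0$, starting with $\lambda=\theta$. If $2\theta M^m\sum_jB_j\le\log2$, then by induction the coefficient never exceeds $2\theta$. We obtain $\mathbb E\,e^{\theta Y}\le e^{2\theta B_0}$.

By (B.3) and (B.5), there is a constant $\theta_0>0$ such that $\theta\le\theta_0$ implies $\mathbb E_Q\mathcal L^2\le5/4$. The mixture is then within total variation distance $1/4$ of $Q^{\otimes n}$. The target sample has the same law in both cases, so no test can have both error probabilities at most $1/3$.

Choose the least $J$ with $\theta\le\theta_0$. For $s=2$ we have $\theta=n^2w^{2d+2}$, so $w^2\asymp n^{-2/(d+1)}$. For $s=1$ we have $\theta=n^2w^{d+2}$, so $w\asymp n^{-2/(d+2)}$. Now (B.2) gives both lower bounds. □

### B.7. Proof of Proposition 5.1

Let $g_l=\mathbb E\,g_l^{(1)}$ and $S=\sum_{l=1}^L2^{-l/2}\|g_l\|_2$. For nonempty $A$, let $G_l$ be the union of the dyadic cubes of side $2^{-l}$ in $\mathcal X$ that meet $A^\varepsilon$. Then $\mathcal X=G_0\supset G_1\supset\cdots$, and $|G_l\setminus A^\varepsilon|\le C2^{-l}$ by Lemma B.1. By the Cauchy–Schwarz inequality,
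$$|(P-Q)(G_{l-1}\setminus G_l)|\le C2^{-l/2}\|g_l\|_2.$$
Summing over $l$ gives
$$D(P,Q)\le CS+C2^{-L}.\tag{B.6}$$

The independent functions $g_l^{(1)},g_l^{(2)}$ lie in a subspace of $L_2$ of dimension $2^{ld}$. Since the densities are bounded, their covariance operators have norm at most $C/n$. Hence
$$\mathbb E\,T_l=\|g_l\|_2^2,\qquad\operatorname{Var}T_l\le C\big(\|g_l\|_2^2/n+2^{ld}/n^2\big).$$
Put $e_l=2^{ld/4}/\sqrt n$. For $a\ge0$, the quantity $|\sqrt{\max(T,0)}-a|$ is at most $|T-a^2|^{1/2}$, and for $a>0$ it is also at most $|T-a^2|/a$. Use the first bound when $\|g_l\|_2\le e_l$, and the second otherwise. This yields
$$\mathbb E|\widehat S-S|\le C\sum_{l\le L}2^{-l/2}e_l\le C\,\frac{2^{L(d-2)/4}}{\sqrt n}\le C_12^{-L}.$$

Take $C_0=3C_1$. If $P=Q$, then $S=0$. If $D(P,Q)\ge C2^{-L}$ with $C$ large, then $S>6C_12^{-L}$ by (B.6). In either case, Markov's inequality bounds the error probability by $1/3$. □

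### B.8. Proof of Proposition 6.1

We show that $v(t)\asymp t^{1+(d-1)/s}$.

**Upper bound.** For $r\le2$, points of the cap $\{x_1\ge1-t\}$ satisfy $\sum_{i>1}|x_i|^r\le rt$. For $2<r<\infty$, use Lemma B.2. For $r=\infty$, points of the cap $\{\frac1d\sum_ix_i\ge1-t\}$ satisfy $1-dt\le x_i\le1$ for every $i$.

**Lower bound.** For $r\in\{1,\infty\}$, Lemma B.2 gives $v(t)\ge t^d$. For $1<r<\infty$, fix $\xi$ and a point $p\in K$ with $\xi(p)=1$. The gradient of $\|x\|_r^r$ is $(s-1)$-Hölder on bounded sets, and at $p$ it is parallel to $\xi$. Hence $\|p+y\|_r\le1+t/2$ for all $y\in\ker\xi$ with $\|y\|_2\le ct^{1/s}$. For these $y$ and $1-3t/4\le a\le1-t/2$, the points $a(p+y)$ lie in $\operatorname{cap}(\xi,t)$. They fill a volume of at least $ct^{1+(d-1)/s}$. □
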